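# A SHORT PROOF OF MANGASARIAN'S THEOREM ON SOLVING LINEAR COMPLEMENTARITY PROBLEMS BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear complementarity problem asks for a point of the polyhedron $Mz+q\ge0$, $z\ge0$ at which $z^T(Mz+q)=0$. Suppose this polyhedron is nonempty. Mangasarian characterized, by a system of matrix inequalities, the costs $p^Tz$ that attain a minimum on it and for which every optimal dual vector and its slack have a positive sum. For these costs every minimizer is complementary. We give a short proof of the whole theorem, using only linear programming duality. It rests on one observation: both sides of the equivalence say that the minimum exists and is lowered by deleting any one complementary pair of constraints. The proof also shows that two of the unknowns in Mangasarian's system can be given explicit values.

## 1. INTRODUCTION

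Given a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$, the linear complementarity problem is to find $z$ in $R^n$ with

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0. \tag{1}$$

Mangasarian [7, 8] studied when (1) can be solved by means of the linear program

$$\text{minimize } p^Tz\quad\text{subject to}\quad Mz+q\ge0,\ z\ge0. \tag{2}$$

The main result of [8], Theorem 1 below, assumes that (2) is feasible. It characterizes a property of the dual solutions which forces every solution of (2) to solve (1). The proof in [8] combines the primal and dual optimality conditions into $n$ homogeneous systems in $2n+1$ variables and applies Motzkin's transposition theorem to each. The seven resulting arrays of multipliers are then regrouped, and a separate complementary slackness lemma gives the conclusion about (1).

Mangasarian later gave related characterizations [9, 10], and Al-Khayyal [1] simplified one of his existence conditions and interpreted it geometrically. Cottle and Pang [2, 3] explained results of this kind through least elements of polyhedra. The argument closest to ours, apart from [8], is that of Klaus [6, Theorem 3.12]. He characterizes hidden Z-matrices by a condition on all dual *feasible* points, and builds two Z-matrices column by column from Motzkin's theorem. The vector $q$ and dual optimality play no part in that result. Our account of [1–3, 9, 10] rests on their abstracts and on recollection, so the comparison of proofs is with [6] and [8].

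In Section 2 we prove Theorem 1 by deleting one pair of constraints from (2). The columns of Mangasarian's first Z-matrix turn out to be the negatives of points that improve on the optimum after such a deletion. The argument needs no combined primal-dual system, homogenization, transposition theorem or least element. Its only tool is the duality theorem, which [8] uses as well. In Section 3, which is not needed for the proof, we recover the slack theorem of [8] and the matrix classes announced there, and list the resulting costs in a table.

Inequalities between vectors or matrices, strict or not, hold entry by entry. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $Z$ for the set of square matrices whose offdiagonal entries are nonpositive.

## 2. SOLUTION BY LINEAR PROGRAMMING: DELETION OF A PAIR OF CONSTRAINTS

The dual of (2) is

$$\text{maximize } -q^Ty\quad\text{subject to}\quad p-M^Ty\ge0,\ y\ge0, \tag{3}$$

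and the property of dual solutions to be characterized is

$$y+(p-M^Ty)>0. \tag{4}$$

We use the duality theorem in its usual form [11, Section 7.4]. A feasible linear program has a solution if and only if its dual is feasible. A feasible point is optimal if and only if some dual feasible point has the same objective value, and such dual points are then exactly the dual solutions.

For $i=1,\dots,n$, deleting the $i$th pair of constraints from (2) leaves

$$\text{minimize } p^Tz\quad\text{subject to}\quad (Mz+q)_j\ge0,\ z_j\ge0\quad\text{for all } j\ne i. \tag{$P_i$}$$

The following lemma is an instance of the familiar rule that constraints can be dropped without loss of optimality exactly when their multipliers can be taken to be zero.

**Lemma 1.** *A solution $\bar z$ of (2) solves $(P_i)$ if and only if row $i$ of (4) fails for some solution $y$ of (3).*

*Proof.* The multipliers of the two deleted constraints are $y_i$ and $(p-M^Ty)_i$, so the dual of $(P_i)$ is (3) with both set to zero. By duality, $\bar z$ solves $(P_i)$ if and only if some $y$ feasible for (3) satisfies

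$$-q^Ty=p^T\bar z,\qquad y_i=(p-M^Ty)_i=0.$$

The first condition says that $y$ solves (3). The second says that row $i$ of (4), a sum of two nonnegative terms, is zero. $\square$

**Theorem 1** (Mangasarian [8, Theorem 1]). *Suppose that (2) is feasible. Then (2) has a solution and every solution of (3) satisfies (4) if and only if there are $n\times n$ matrices $Z_1,Z_2,X$ and vectors $c,r,s$ in $R^n$ such that*

$$\begin{gathered}MZ_1=Z_2+qc^T,\qquad M^TX\le pc^T,\qquad p^TZ_1>q^TX,\\ Z_1,Z_2\in Z,\qquad X\ge0,\qquad c\ge0,\end{gathered}\tag{5}$$

$$p=r+M^Ts,\qquad r\ge0,\qquad s\ge0. \tag{6}$$

*In that case every solution of (2) solves (1).*

*Proof.* Condition (6) says that (3) has a feasible point $s$, which is equivalent to (2) having a solution. So we may assume (6). Let $\bar z$ be any solution of (2), let $\bar y$ solve (3), and put $v=p^T\bar z=-q^T\bar y$. By Lemma 1, every solution of (3) satisfies (4) if and only if

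$$\text{each }(P_i)\text{ has a feasible point }x^i\text{ with }p^Tx^i<v. \tag{7}$$

*(7) implies (5).* Let $Z_1$ have columns $-x^i$ and let $Z_2$ have columns $-(Mx^i+q)$. Then $MZ_1=Z_2+qe^T$, and the constraints of the programs $(P_i)$ say that $Z_1,Z_2\in Z$. Take $c=e$ and $X=\bar ye^T\ge0$. Then $M^TX\le pe^T$ and $p^TZ_1>-ve^T=q^TX$.

*(5) implies (7).* Put

$$x^i=\frac{\bar z-Z_1e_i}{1+c_i},\qquad\text{so that}\qquad Mx^i+q=\frac{M\bar z+q-Z_2e_i}{1+c_i}.$$

Since $Z_1,Z_2\in Z$, the point $x^i$ is feasible for $(P_i)$. From $(M\bar z+q)^TX\ge0$ and $\bar z\ge0$ we obtain

$$p^TZ_1>q^TX\ge-\bar z^TM^TX\ge-vc^T.$$

Hence $p^Tx^i<(v+vc_i)/(1+c_i)=v$.

*(7) implies that $\bar z$ solves (1).* If $\bar z_i$ and $(M\bar z+q)_i$ were both positive, a short step from $\bar z$ toward $x^i$ would keep them positive, preserve all the other constraints, and lower the cost. This contradicts the optimality of $\bar z$. $\square$

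The last step adapts the classical argument that, for $M\in Z$, a least feasible point is complementary because one of its coordinates could otherwise be decreased (see [4, 12]).

The proof shows that whenever (2) is feasible and (5), (6) can be satisfied, they can be satisfied with $c=e$ and $X=\bar ye^T$, where $\bar y$ is any solution of (3). Multipliers of this rank-one form correspond to the simplified condition of [10], in which the two inequalities of (5) involving $p$ are replaced by $r^TZ_1+s^TZ_2>0$. Indeed, given (6), $c\ge0$ and $MZ_1=Z_2+qc^T$, the matrix $X=sc^T$ satisfies

$$M^TX\le pc^T,\qquad p^TZ_1-q^TX=r^TZ_1+s^TZ_2.$$

Taking $s=\bar y$ and $r=p-M^T\bar y$ for the converse, we see that for feasible problems the two conditions admit the same vectors $p$.

The case $c=0$, $X=0$ of Theorem 1 is the following result of [7], in the form given in [8, Theorem 2].

**Theorem 2.** *Suppose that (2) is feasible, that $p$ satisfies (6), and that some $Y$ satisfies $Y\in Z$, $MY\in Z$ and $p^TY>0$. Then (2) has a solution, and all its solutions solve (1).*

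## 3. SOLUTION OF THE SLACK CASES BY LINEAR PROGRAMMING

The remaining results of [8] are obtained there from a larger complementarity problem with slack variables. We obtain the principal ones by exhibiting a matrix $Y$ for Theorem 2. As we recall, Cottle and Pang [2] already showed that these classes fall under Theorem 2, and we claim no novelty for that fact.

Let $K$ be the set of matrices in $Z$ that have a nonnegative inverse. By a theorem of Fiedler and Pták [5, Theorem 4,3], a matrix $B\in Z$ lies in $K$ if $Bd>0$ for some $d\ge0$. By transposition the same holds if $d^TB>0$. Note also that a matrix bounded above by a member of $Z$ is itself in $Z$.

**Theorem 3** ([8, Theorem 3]). *Suppose that (2) is feasible and $p\ge0$. Let $Z_1,Z_2\in Z$ be $n\times n$, let $Z_3\in Z$ be $m\times m$, let $A$ and $H\ge0$ be $n\times m$, let $G\ge0$ be $m\times n$, and let $p_0\ge0$ be in $R^m$. If*

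$$MZ_1=Z_2+AG,\qquad MH\ge AZ_3,\qquad p^TZ_1>p_0^TG,\qquad p_0^TZ_3>p^TH,$$

*then (2) has a solution, and all its solutions solve (1).*

*Proof.* Since $p_0^TZ_3>p^TH\ge0$, we have $Z_3\in K$, so $W=Z_3^{-1}G\ge0$. The matrix $Y=Z_1-HW$ satisfies

$$Y\le Z_1,\qquad MY=Z_2-(MH-AZ_3)W\le Z_2,\qquad p^TY\ge p^TZ_1-p_0^TG>0.$$

Apply Theorem 2 with $r=p$ and $s=0$. $\square$

**Theorem 4** ([8, Theorem 6(a), (c)]). *Suppose that (2) is feasible. In each of the following cases (2) has a solution, and all its solutions solve (1).*

(a) *$M=B+ab^T$ and $p=b$, where $B\in K$, $a\ge0$ and $b>0$.*

(b) *$M=B+N$ and $p=M^Td$, where $B\in Z$, $N\ge0$, $d\ge0$ and $d^T(B-N)>0$.*

*Proof.* (a) Put $h=B^{-1}a\ge0$, so that $M=B(I+hb^T)$, and let

$$Y=(I+hb^T)^{-1}=I-\frac{hb^T}{1+b^Th}\in Z.$$

Then $MY=B\in Z$ and $p^TY=b^T/(1+b^Th)>0$. Apply Theorem 2 with $r=b$ and $s=0$.

(b) Since $d^TB>d^TN\ge0$, we have $B\in K$. Hence $Y=I-B^{-1}N$ and $MY=B-NB^{-1}N$ both lie in $Z$, and

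$$p^TY=d^T(B-N)(I+B^{-1}N)\ge d^T(B-N)>0.$$

Apply Theorem 2 with $r=0$ and $s=d$. $\square$

Case (b) covers nonnegative matrices with a strictly dominant diagonal, with $B$ the diagonal part of $M$ and $N=M-B$. For column dominance take $d=e$. For row dominance $(B-N)e>0$, so $B-N\in K$ and we may take $d^T=e^T(B-N)^{-1}$.

Table 1 collects these cases and the two basic ones of [7]. Feasibility of (2) is assumed throughout.

**TABLE 1.** Costs for (2) and matrices $Y$ for Theorem 2

| Matrix $M$ | Conditions | Vector $p$ | Matrix $Y$ |
|---|---|---|---|
| $M$ | $M\in Z$ | any $p>0$ | $I$ |
| $M$ | $M^{-1}\in Z$ | $M^Te$ | $M^{-1}$ |
| $B+ab^T$ | $B\in K$, $a\ge0$, $b>0$ | $b$ | $M^{-1}B$ |
| $B+N$ | $B\in Z$, $N\ge0$, $d\ge0$, $d^T(B-N)>0$ | $M^Td$ | $I-B^{-1}N$ |

## REFERENCES

1. F. A. Al-Khayyal, "Necessary and sufficient conditions for the existence of complementary solutions and characterizations of the matrix classes $Q$ and $Q_0$," Math. Programming 51, 1991, 247–255.
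2. R. W. Cottle & J.-S. Pang, "On solving linear complementarity problems as linear programs," Math. Programming Study 7, 1978, 88–107.
3. R. W. Cottle & J.-S. Pang, "A least-element theory of solving linear complementarity problems as linear programs," Math. Oper. Res. 3, 1978, 155–170.
4. R. W. Cottle & A. F. Veinott, Jr., "Polyhedral sets having a least element," Math. Programming 3, 1972, 238–249.
5. M. Fiedler & V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors," Czechoslovak Math. J. 12, 1962, 382–400.
6. L. Klaus, "A strongly polynomial reduction for linear programs over grids," arXiv:1405.1827, 2014.
7. O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program," Math. Programming 10, 1976, 263–270.
8. O. L. Mangasarian, "Solution of linear complementarity problems by linear programming," Computer Sciences Technical Report #257, University of Wisconsin, 1975; also in Lecture Notes in Mathematics 506, Springer, Berlin, 1976, 166–175.
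9. O. L. Mangasarian, "Characterization of linear complementarity problems as linear programs," Math. Programming Study 7, 1978, 74–87.
10. O. L. Mangasarian, "Simplified characterizations of linear complementarity problems solvable as linear programs," Math. Oper. Res. 4, 1979, 268–273.
11. A. Schrijver, "Theory of linear and integer programming," Wiley, Chichester, 1986.
12. A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions," Math. Programming 7, 1974, 17–31.
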